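# Optimal Kernel Learning with Finitely Many Weight Updates: Sharp Convergence Conditions and Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward stepwise algorithm of Kang and Xu learns the covariance of a Gaussian process as a convex combination of basic kernels. Its convergence theorem gives no rate, and it assumes exact weight optimization, no deletion of kernels and no stopping rule. We remove all three assumptions. If iteration $r$ performs $k_r$ multiplicative updates from uniform weights and deletes the weights below $\mathtt{DEL}_r$, the loss converges to its global minimum whenever $k_r/\log r\to\infty$ and $r\,\mathtt{DEL}_r\to0$. Neither requirement can be relaxed. We also bound the relative error after $r$ iterations. The leading term is $4\gamma/(r+3)$ for an explicit condition number $\gamma$, and no method using as many kernels improves it by more than a constant factor in the worst case. The main tool is a dimension-free, last-iterate $O(\log M/k)$ bound for the unmodified multiplicative algorithm on $M$ kernels.

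*Keywords:* Optimal Design, Fedorov–Wynn Algorithm, Multiplicative Algorithm, Kernel Learning.

## 1 Introduction

A Gaussian process (GP) model with many inputs is easier to fit and interpret when its covariance is a mixture of a few low-dimensional kernels. Micchelli and Pontil (2005) formulated the choice of such a mixture as a convex problem. Kang and Xu (2025) treat it as an optimal design problem. Their algorithm adds the kernel with the most negative directional derivative, resets the weights to uniform, and improves them by the multiplicative algorithm.

Their Theorem 2 shows that the loss converges to its minimum if every weight problem is solved exactly, nothing is deleted and the algorithm never stops. An exact solve generally takes infinitely many multiplicative updates. With finitely many, the reset discards earlier progress, and the loss need not even decrease. This paper determines how much weight optimization is needed.

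### 1.1 Related Literature

The relevant results fall into three groups.

The first concerns the outer iteration, which with exact weights is the fully corrective Frank–Wolfe method (Holloway, 1974). An $O(1/r)$ rate for this method is known (Jaggi, 2013). Combined with the second-derivative bound of Kang and Xu, it gives an error of order $L^2\|y\|^2/(\eta^2r)$, in the notation of Section 2. Lacoste-Julien and Jaggi (2015) allow approximate corrections that do at least as well as a line search from the current design. A run restarted from uniform weights need not have this property.

The second group obtains linear rates from additional structure. Examples are polytopes (Lacoste-Julien and Jaggi, 2015), weakly correlated kernels (Jin et al., 2013) and nondegenerate solutions (Flinth et al., 2021; Bredies et al., 2024). We assume no such structure.

The third concerns the multiplicative algorithm (Silvey et al., 1978). Yu (2010) proved monotone convergence for a broad class of criteria, and Kang and Xu (2025, Theorem 4) proved it for their loss, in both cases without a rate. Zhao (2025) simplified the monotonicity argument and described difficulties with the $c$-criterion, of which the kernel loss is a regularized version. Rates of order $\log M/k$ are known for $D$-optimality and certain other logarithmically homogeneous objectives (Cohen et al., 2019; Zhao, 2022; Chu and Li, 2026). The kernel loss is not of this type. For the related reweighted least squares iteration, the bounds of Beck (2015) and Straszak and Vishnoi (2016) require smoothing or damping. We know of no earlier bound for the unmodified update on the kernel loss that is uniform over the set of kernels. Such uniformity is needed here, because the set changes at every iteration.

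### 1.2 Our Contribution

We first prove this uniform bound (Theorem 1). The proof uses the cross-entropy potential familiar from the third group. The new ingredient is an estimate showing that the GP coefficients cannot move far, over a time window of any length, unless the loss decreases (Proposition S1).

Our main result, Theorem 2, extends the convergence theorem of Kang and Xu to finitely many updates and to deletion, and makes it quantitative. Even with exact weights, it lowers the error bound above to $4LQ_\eta(\xi^*)/(\eta r)$, where $Q_\eta(\xi^*)\le\|y\|^2$. Corollary 1 covers their algorithm with all its stopping rules. Theorem 3 shows that the conditions and both rates are sharp.

Section 2 reviews the problem, and Section 3 states the convergence results. Section 4 gives the examples establishing sharpness, and Section 5 concludes. All proofs are in the Supplementary Material.

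## 2 Review of Optimal Kernel Learning

### 2.1 The loss and its derivative

Fix a response $y\in\mathbb R^n\setminus\{0\}$, a nugget $\eta>0$ and a compact set $\mathcal G$ of strictly positive definite kernels. Write $K_G$ for the kernel matrix of $G$ on the $n$ design points. By compactness, there are $0<\ell<L$ with
$$\ell I\preceq K_G\preceq LI\qquad(G\in\mathcal G).$$
A *design* $\xi$ is a probability measure on $\mathcal G$. Its kernel matrix is $K_\xi=\int K_G\,\xi(dG)$, and its loss is
$$Q_\eta(\xi)=\eta\,y^\top(K_\xi+\eta I)^{-1}y .$$
Put $a_\xi=(K_\xi+\eta I)^{-1}y$ and $d(G,\xi)=a_\xi^\top K_Ga_\xi$. The directional derivative toward $G$ is
$$\phi(G,\xi)=-\eta\{d(G,\xi)-a_\xi^\top K_\xi a_\xi\}.$$
By the General Equivalence Theorem (Kang and Xu, 2025, Theorem 1), $\xi$ is optimal if and only if $\phi(G,\xi)\ge0$ for all $G\in\mathcal G$, and equality then holds on its support. The same is true with $\mathcal G$ replaced by a finite subset.

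For an optimal design $\xi^*$, define
$$e(\xi)=\frac{Q_\eta(\xi)}{Q_\eta(\xi^*)}-1,\qquad \kappa=\frac{L+\eta}{\ell+\eta},\qquad \gamma=\frac{(\kappa-1)^2}{\kappa}\le\frac L\eta .$$
Every design satisfies $0\le e(\xi)\le\kappa-1$.

### 2.2 The optimal weight procedure

Given kernels $K_1,\dots,K_M$ and an exponent $\delta\in(0,1]$, the multiplicative algorithm starts from $\lambda_i^0=1/M$ and iterates
$$\lambda_i^{k+1}=\frac{\lambda_i^k\,d(K_i,\lambda^k)^\delta}{\sum_j\lambda_j^k\,d(K_j,\lambda^k)^\delta}.\tag{1}$$
We identify weight vectors with designs, and put $\chi=\max\{2,\,L/\eta,\,\eta/\ell,\,1/\delta\}$.

## 3 Learning the Optimal Kernel with Finite Effort

### 3.1 Rate of the weight procedure

**Theorem 1 (Rate of the multiplicative algorithm).** *There is an absolute constant $p_0$ such that the following holds with $C_0=\exp(\chi^{p_0})$. Let $\mathcal S\subseteq\mathcal G$ contain $M$ kernels, and let $Q_{\mathcal S}$ be the minimum loss over designs on $\mathcal S$.*

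1. *For every $k\ge1$, $\;Q_\eta(\lambda^k)/Q_{\mathcal S}-1\le C_0(\log M)/k$.*
2. *If $Q_\eta(\lambda^{k-1})-Q_\eta(\lambda^k)\le\tau Q_\eta(\lambda^{k-1})$ for some $\tau\in(0,1)$, then $Q_\eta(\lambda^k)/Q_{\mathcal S}-1\le C_0(\log M)/\log(1/\tau)$.*

Given $\chi$, the constant does not depend on $n$, $y$ or $\mathcal S$. No uniqueness or nondegeneracy is assumed.

### 3.2 Forward stepwise optimal kernel learning

**Algorithm 1 (Forward stepwise learning with finite effort).** Choose budgets $k_r\ge1$ and thresholds $0\le\mathtt{DEL}_r\le1/(r+1)$. Start with a pool $\mathcal S^0$ consisting of one kernel, and let $\xi^0$ be the point mass on it. For $r=1,2,\dots$:

1. **Select.** Form $\mathcal S^r$ by adding at most one kernel to $\mathcal S^{r-1}$, so that $\mathcal S^r$ contains a minimizer of $\phi(\cdot,\xi^{r-1})$ over $\mathcal G$. Kernels outside the support of $\xi^{r-1}$ may be kept or discarded beforehand.
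2. **Weight.** Perform $k_r$ updates (1) on $\mathcal S^r$, starting from uniform weights.
3. **Delete.** Set the weights below $\mathtt{DEL}_r$ to zero and rescale. Call the result $\xi^r$.

Kang and Xu add the best kernel outside the pool when its derivative is negative. This is a valid selection step. If no outside kernel has a negative derivative, the pool already contains a minimizer, because $\phi(\cdot,\xi^{r-1})$ has mean zero under $\xi^{r-1}$. We write $k_r=\infty$ for exact weight optimization.

**Lemma 1.** *Let $G$ minimize $\phi(\cdot,\xi)$ over $\mathcal G$. Some mixture of $\xi$ and the point mass at $G$ has relative error at most $\psi(e(\xi))$, where*
$$\psi(v)=\min_{0\le t\le1}\{(1-t)v+\gamma t^2\}.$$

**Theorem 2 (Convergence of Algorithm 1).** *Put*
$$\zeta_r=\kappa C_0\frac{\log(r+1)}{k_r}+\kappa^2r\,\mathtt{DEL}_r .$$
*Every run of Algorithm 1 has the following properties.*

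1. *If $k_r/\log r\to\infty$ and $r\,\mathtt{DEL}_r\to0$, then $Q_\eta(\xi^r)\to Q_\eta(\xi^*)$.*
2. *For every $r\ge1$,*
$$e(\xi^r)\le\frac{4\gamma}{r+3}+\sum_{j=1}^r\frac{(j+1)(j+2)}{(r+1)(r+2)}\,\zeta_j .$$

The choice $k_r=\infty$, $\mathtt{DEL}_r=0$ recovers the theorem of Kang and Xu, now with the bound $e(\xi^r)\le4\gamma/(r+3)$. The sum in part 2 is $o(1/r)$ when $k_r/(r^2\log r)\to\infty$ and $r^3\mathtt{DEL}_r\to0$. Finite budgets therefore retain both the rate and its leading constant.

### 3.3 Stopping rules

The algorithm as printed by Kang and Xu stops in any of three cases: no kernel outside the pool has a negative derivative, the relative change of the loss is at most $\mathtt{Tol}$, or $R$ iterations have been performed. Each weight run stops at relative change at most $\mathtt{Tol}_0$ or after $R_0$ updates. Weights below $\mathtt{DEL}$ are deleted once, at the end.

**Corollary 1.** *Let $\mathtt{Tol},\mathtt{Tol}_0\in(0,1)$, $R,R_0\ge1$ and $\mathtt{DEL}\le1/(R+1)$. Put*
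$$z=\kappa\,\mathtt{Tol}+\frac{\kappa C_0\log(R+1)}{\min\{R_0,\log(1/\mathtt{Tol}_0)\}} .$$
*Whichever rule stops the algorithm, the returned design $\hat\xi$ satisfies*
$$e(\hat\xi)\le\frac{4\gamma}{R+3}+2\sqrt{\gamma z}+z+\kappa^2R\,\mathtt{DEL}.$$

## 4 Examples

Three explicit sets of kernels, constructed in Section S2.4, show that these results are sharp.

**Theorem 3 (Sharpness).** *Fix $\delta\in(0,1]$.*

1. *Let $\underline k_r\ge1$ be integers and let $\overline{\mathtt{DEL}}_r\ge0$. Suppose that $\underline k_r/\log r\not\to\infty$ or $r\,\overline{\mathtt{DEL}}_r\not\to0$. Then there are a problem with $n=3$ and a run of Algorithm 1, using the selection rule of Kang and Xu, such that $k_r\ge\underline k_r$ and $\mathtt{DEL}_r\le\overline{\mathtt{DEL}}_r$ for all $r$, but $Q_\eta(\xi^r)\not\to Q_\eta(\xi^*)$.*
2. *For all $\eta>0$, $0<\ell<L$ and $m\ge1$, there is a problem with finite $\mathcal G$ in which every design with at most $m$ support kernels has $e(\xi)\ge\gamma/(5m)$.*
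3. *For $M\ge3$ and $\delta k\ge\log(M-1)$, there are $M$ kernels, with $\eta=\ell=1$ and $L=2$, for which $\lambda^k$ has relative error at least $\log(M-1)/(5\delta k)$.*

Thus a prescribed minimum budget and maximum threshold guarantee convergence of every run on every compact $\mathcal G$ **if and only if**
$$\underline k_r/\log r\to\infty\qquad\text{and}\qquad r\,\overline{\mathtt{DEL}}_r\to0 .$$
This characterizes guarantees. It does not say that every individual schedule violating the conditions fails.

In part 2 the sample size grows with $m$. Since $\xi^r$ has at most $r+1$ support kernels, the term $4\gamma/(r+3)$ is within a factor 20 of the best dimension-free guarantee of any method using that many kernels.

## 5 Conclusion

Forward stepwise kernel learning does not need exact weights. Slightly more than $\log r$ multiplicative updates at iteration $r$ ensure convergence, even with restarts and deletion, and polynomial budgets attain the optimal dimension-free rate.

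The constant $C_0$ is too large to guide the choice of budgets in practice. We have not determined the smallest budget that preserves the $1/r$ rate. Our results also concern a fixed $\mathcal G$, so they do not compare a heredity-restricted search with the optimum over all interactions.

## References

Beck, A. (2015). On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes. *SIAM J. Optim.* 25, 185–209.

Bredies, K., Carioni, M., Fanzon, S. and Walter, D. (2024). Asymptotic linear convergence of fully-corrective generalized conditional gradient methods. *Math. Program.*; arXiv:2110.06756.

Chu, C.-N. and Li, Y.-H. (2026). Multiplicative gradient method for log-homogeneous optimization: a unified mirror-descent framework. arXiv:2610.16335.

Cohen, M. B., Cousins, B., Lee, Y. T. and Yang, X. (2019). A near-optimal algorithm for approximating the John ellipsoid. *COLT*.

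Flinth, A., de Gournay, F. and Weiss, P. (2021). On the linear convergence rates of exchange and continuous methods for total variation minimization. *Math. Program.* 190, 221–257.

Holloway, C. A. (1974). An extension of the Frank and Wolfe method of feasible directions. *Math. Program.* 6, 14–27.

Jaggi, M. (2013). Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*.

Jin, R., Yang, T. and Mahdavi, M. (2013). Sparse multiple kernel learning with geometric convergence rate. arXiv:1302.0315.

Kang, L. and Xu, M. (2025). Optimal kernel learning for Gaussian process models with high-dimensional input. arXiv:2502.16617.

Lacoste-Julien, S. and Jaggi, M. (2015). On the global linear convergence of Frank–Wolfe optimization variants. *NeurIPS*.

Micchelli, C. A. and Pontil, M. (2005). Learning the kernel function via regularization. *J. Mach. Learn. Res.* 6, 1099–1125.

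Silvey, S. D., Titterington, D. M. and Torsney, B. (1978). An algorithm for optimal designs on a finite design space. *Comm. Statist. Theory Methods* 7, 1379–1389.

Straszak, D. and Vishnoi, N. K. (2016). IRLS and slime mold: equivalence and convergence. arXiv:1601.02712.

Yu, Y. (2010). Monotonic convergence of a general algorithm for computing optimal designs. *Ann. Statist.* 38, 1593–1606.

Zhao, R. (2022). The generalized multiplicative gradient method for a class of convex optimization problems over symmetric cones. arXiv:2207.13198.

Zhao, R. (2025). An optimization perspective on the monotonicity of the multiplicative algorithm for optimal experimental design. arXiv:2508.07074.

---

# SUPPLEMENTARY MATERIAL

Section S1 proves Theorem 1, and Section S2 proves the remaining results.

## S1 Analysis of the Optimal Weight Procedure

The case $M=1$ is trivial, so let $M\ge2$. Dividing the kernel matrices by $\eta$ and $y$ by $\|y\|$ changes neither (1) nor relative errors. We therefore assume $\eta=\|y\|=1$ and $\chi^{-1}I\preceq K_i\preceq\chi I$.

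In this section, $X\lesssim Y$ means $X\le\chi^pY$ for an absolute constant $p$. The constants $c_1,c_2,\dots$ depend only on $\chi$ and satisfy $1\le c_j\lesssim1$.

### S1.1 Basic estimates

Write
$$A(\lambda)=I+\sum_i\lambda_iK_i,\qquad a(\lambda)=A(\lambda)^{-1}y,\qquad F(\lambda)=y^\top a(\lambda),$$
$$d_i(\lambda)=a(\lambda)^\top K_ia(\lambda),\qquad \bar d(\lambda)=\sum_i\lambda_id_i(\lambda)=y^\top a(\lambda)-\|a(\lambda)\|^2 .$$
Both $\|a\|$ and $F$ lie in $[(1+\chi)^{-1},1]$, and $1\lesssim d_i\le\chi$. As functions of $a$ on the unit ball, $d_i$ and $\bar d$ are Lipschitz with constants $2\chi$ and $3$. For weight vectors $\lambda$ and $\mu$,
$$\sum_i\mu_id_i(\lambda)-\bar d(\lambda)=F(\lambda)-F(\mu)+\|a(\lambda)-a(\mu)\|_{A(\mu)}^2,\tag{S1}$$
where $\|v\|_A^2=v^\top Av$. Indeed, both sides equal $a(\lambda)^\top A(\mu)a(\lambda)-F(\lambda)$.

An index $k$ denotes evaluation at $\lambda^k$. Put
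$$b_k=\Big(\sum_i\lambda_i^k(d_i^k)^\delta\Big)^{1/\delta},\qquad u_i^k=\log(d_i^k/b_k).$$
Then $\lambda_i^{k+1}=\lambda_i^ke^{\delta u_i^k}$. Also $1\lesssim b_k\le\bar d_k\le\chi$ and $e^{|u_i^k|}\lesssim1$. For integers $t\ge0$ and $W\ge1$, define the oscillation and the decrease
$$\omega(t,W)=\max_{t\le k,l\le t+W}\|a_k-a_l\|,\qquad D(t,W)=F_t-F_{t+W}.$$

**Lemma S1.**

(a) $\|a_{k+1}-a_k\|^2+\delta(\bar d_k-b_k)\le F_k-F_{k+1}$. *In particular, $F_k$ is nonincreasing.*

(b) *For $t\le k,l<t+W$ and every $i$, $\;|u_i^k-u_i^l|\le c_1\omega(t,W)$.*

(c) *Let $x_i$ be the mean of $u_i^k$ over $t\le k<t+h$, so that $\delta hx_i=\log(\lambda_i^{t+h}/\lambda_i^t)$. For every weight vector $\mu$,*
$$\frac1h\sum_{k=t}^{t+h-1}\frac{F_k-F(\mu)+\|a_k-a(\mu)\|^2}{b_k}\le\sum_i\mu_i(e^{x_i}-1)+c_2\,\omega(t,h)^2 .$$

*Proof.* (a) We refine the majorization argument of Yu (2010) and Kang and Xu (2025). Drop the index $k$ and use primes for $k+1$. We have $F'=2a'^\top y-a'^\top A'a'$ and $y=a+\sum_i\lambda_iK_ia$. Completing squares gives
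$$F'=2a'^\top a-\|a'\|^2+\sum_i\big(2\lambda_ia'^\top K_ia-\lambda_i'a'^\top K_ia'\big)\le\|a\|^2-\|a'-a\|^2+\sum_i\frac{\lambda_i^2d_i}{\lambda_i'} .$$
The last sum equals $b^\delta\sum_i\lambda_id_i^{1-\delta}\le b^\delta\bar d^{\,1-\delta}\le\delta b+(1-\delta)\bar d$. Now use $F=\|a\|^2+\bar d$.

(b) By (a), $0\le\bar d_k-b_k\le\|a_k-a_{k+1}\|/\delta$. Hence $|b_k-b_l|\lesssim\omega(t,W)$, and the same bound holds for $|d_i^k-d_i^l|$. The numbers $b_k$ and $d_i^k$ are $\gtrsim1$, so we may take logarithms.

(c) From (S1), $b_k\le\bar d_k$ and $A(\mu)\succeq I$,
$$\sum_i\mu_i(e^{u_i^k}-1)\ge\frac{F_k-F(\mu)+\|a_k-a(\mu)\|^2}{b_k}.\tag{S2}$$
Expand $e^{u_i^k}$ about $x_i$ and average over $k$. The linear term vanishes, and by (b) the remainder is $\lesssim\omega(t,h)^2$. ∎

### S1.2 Oscillation is controlled by decrease

The weights accumulate $u_i^k$, whereas (S2) involves $e^{u_i^k}-1$. The next lemma passes between the two without loss when the block means vary little.

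**Lemma S2.** *Let $m\ge1$, $\sigma=1/(6m^2)$ and $H\ge2/\sigma$. Suppose $x_0,\dots,x_{m-1}$ differ pairwise by at most $\sigma$, and put $Y_J=H\sum_{j<J}x_j$. Then*
$$H\sum_{j=0}^{m-1}(m-j)(e^{x_j}-1)\le\sum_{J=1}^m(e^{Y_J}-1).$$

*Proof.* The left side is $\sum_{J=1}^mS_J$, where $S_J=H\sum_{j<J}(e^{x_j}-1)$.

Suppose first that the $x_j$ are all nonnegative or all nonpositive. Bernoulli's inequality gives $H(e^{x_j}-1)\le e^{Hx_j}-1$. Positive numbers $z_j$ lying on the same side of $1$ satisfy $\sum_j(z_j-1)\le\prod_jz_j-1$. Thus $S_J\le e^{Y_J}-1$ for each $J$.

Otherwise $|x_j|\le\sigma$ for all $j$. Put $Y=\max_J|Y_J|$. Since $H|x_j|\le2Y$,
$$Hx_j^2\le\min\{2\sigma Y,\,4Y^2/H\}\le2\sigma\min\{Y,Y^2\}.$$
Using $e^x-1\le x+x^2$ for $|x|\le1$, we obtain
$$\sum_JS_J\le\sum_JY_J+\tfrac13\min\{Y,Y^2\}.$$
The claim follows because $e^z-1-z\ge\frac13\min\{|z|,z^2\}$ for every real $z$. ∎

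**Proposition S1.** *For all $t\ge0$ and $W\ge1$, $\;\omega(t,W)^2\le c_4D(t,7W)$.*

*Proof.* Let $q\ge5$ be an integer to be chosen. Put $m=4q$, $\sigma=1/(6m^2)$ and $h_0=\lceil2/(\delta\sigma)\rceil$.

*Step 1: Comparison with an earlier iterate.* Let $h\ge h_0$ and $W=qh$, and suppose that $c_1\omega(s,4W)\le\sigma$. Split $[s,s+4W)$ into $m$ blocks of length $h$. Let $x_{ij}$ be the mean of $u_i^k$ over block $j=0,\dots,m-1$.

By Lemma S1(b), Lemma S2 applies for each $i$, with $H=\delta h$ and $e^{Y_J}=\lambda_i^{s+Jh}/\lambda_i^s$. Multiply its conclusion by $\lambda_i^s$ and sum over $i$. The right side vanishes, since weights sum to one. Hence
$$\sum_j(m-j)\sum_i\lambda_i^s(e^{x_{ij}}-1)\le0 .$$
Next apply Lemma S1(c) to block $j$ with $\mu=\lambda^s$, multiply by $m-j$, and sum over $j$. Use $F_k-F_s\ge-D(s,4W)$, and keep the distance terms only for the first $m/2$ blocks. Dividing by $m^2$ gives
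$$\frac1W\sum_{k=s}^{s+2W-1}\|a_k-a_s\|^2\le c_3\Big\{D(s,4W)+\frac1m\sum_{j=0}^{m-1}\omega(s+jh,h)^2\Big\}.\tag{S3}$$
Here $c_3$ does not depend on $q$ or $h$.

*Step 2: Induction over scales.* Fix
$$q=\lceil12c_3\rceil,\qquad C_*=\max\{h_0,8c_3\},\qquad \Delta=\frac{\sigma^2}{6mc_1^2C_*}.$$
We claim that for $W\in\{h_0,h_0q,h_0q^2,\dots\}$ and every $t$,
$$D(t,6W)\le\Delta\quad\Longrightarrow\quad\omega(t,W)^2\le C_*D(t,6W).\tag{S4}$$
Lemma S1(a) and the Cauchy–Schwarz inequality give $\omega(t,W)^2\le WD(t,W)$ for every $W$. This proves the case $W=h_0$.

Assume (S4) at scale $h$. Let $W=qh$, $D=D(t,6W)\le\Delta$ and $s\in[t,t+W]$. The intervals $[s+jh,s+jh+6h]$, $0\le j<m$, lie in $[t,t+6W]$ and cover each unit step at most six times. The induction hypothesis gives
$$\sum_{j=0}^{m-1}\omega(s+jh,h)^2\le6C_*D .$$
Consequently $\omega(s,4W)^2\le6mC_*D\le\sigma^2/c_1^2$, and Step 1 applies. The left side of (S3) is therefore at most $c_3(1+6C_*/m)D$.

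For any $s,s'\in[t,t+W]$, both ranges of summation in (S3) contain $[t+W,t+2W)$. Average $\|a_s-a_{s'}\|^2\le2\|a_k-a_s\|^2+2\|a_k-a_{s'}\|^2$ over this range to get
$$\|a_s-a_{s'}\|^2\le4c_3(1+6C_*/m)D\le C_*D .$$
This proves (S4).

*Step 3: General windows.* If $D(t,6W)>\Delta$, then $\omega(t,W)^2\le4\le4D(t,6W)/\Delta$. Thus $\omega(t,W)^2\lesssim D(t,6W)$ at every scale in Step 2.

For general $W\ge h_0$, let $h$ be the largest such scale with $h\le W$. Cover $[t,t+W]$ by at most $q$ consecutive intervals $[s,s+h]$ with $t\le s\le t+W$. Each has $D(s,6h)\le D(t,7W)$, and the triangle inequality gives the result. For $W<h_0$, use $\omega(t,W)^2\le WD(t,W)$. ∎

### S1.3 Proof of Theorem 1

Let $\mu$ be an optimal weight vector, and put $\epsilon_k=F_k-F(\mu)\in[0,1]$. Since $F(\mu)\gtrsim1$, it suffices to bound $\epsilon_k$. The bound on $u_i^k$ gives
$$-\log\lambda_i^k\le\log M+c_5k .\tag{S5}$$
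By (S2) and $\log(1+x)\ge x/(1+x)$, for each $t$ there is an index $i$ with
$$u_i^t\ge\epsilon_t/c_6 .\tag{S6}$$

*Step 1: Reaching a fixed accuracy.* Take this index. Lemma S1(b) and (S5) imply
$$0\ge\log\lambda_i^{t+W}\ge-\log M-c_5t+\delta W\{\epsilon_t/c_6-c_1\omega(t,W)\}.$$
Let $N=\lceil\log M\rceil$, $t\ge N$ and $W=Vt$ for an integer $V\ge1$. Proposition S1 yields
$$\epsilon_t\le c_7\Big(\frac1V+\sqrt{F_t-F_{8Vt}}\Big).$$
Given $\theta\in(0,1)$, put $V=\lceil2c_7/\theta\rceil$ and $J=\lceil4c_7^2/\theta^2\rceil$. If $\epsilon_t>\theta$, then $F_t-F_{8Vt}>1/J$. This cannot hold at all the times $N(8V)^j$, $0\le j<J$, because $0<F\le1$. Hence
$$\epsilon_t\le\theta\qquad\text{for all }t\ge N(8V)^J .\tag{S7}$$

*Step 2: A doubling inequality.* Exchange the roles of $\lambda^k$ and $\mu$ in (S1). Optimality of $\mu$ makes the left side nonpositive, so $\|a_k-a(\mu)\|^2\le\epsilon_k$. On the support of $\mu$ we have $d_i(\mu)=\bar d(\mu)$. Also $\bar d_k-b_k\le\epsilon_k/\delta$ by Lemma S1(a). These facts give
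$$|u_i^k|\le c_8\sqrt{\epsilon_k}\qquad\text{whenever }\mu_i>0 .$$
Define
$$E_k=-\sum_i\mu_i\log\lambda_i^k\ge0,\qquad \nu=\delta/\chi,\qquad m'=\lceil14\chi c_2c_4\rceil .$$
Let $T$ be a positive multiple of $m'$ with $\rho:=c_8\sqrt{\epsilon_T}\le1/2$. Put $h=T/m'$ and $t_j=T+jh$.

On the block $[t_j,t_{j+1})$, the mean $x_i$ satisfies $|x_i|\le\rho$ whenever $\mu_i>0$. Moreover, $\delta h|x_i|\le-\log\lambda_i^{t_j}-\log\lambda_i^{t_{j+1}}$. Using $e^x-1\le x+x^2$, we find
$$\delta h\sum_i\mu_i(e^{x_i}-1)\le E_{t_j}-E_{t_{j+1}}+\rho(E_{t_j}+E_{t_{j+1}}).$$
Combine this with Lemma S1(c) and Proposition S1. With $\beta=(1+\rho)/(1-\rho)$, we obtain for $0\le j<m'$
$$E_{t_{j+1}}+\nu h\,\epsilon_{2T}\le\beta\{E_{t_j}+\delta hc_2c_4D(t_j,7h)\}.$$
Iterate over $j$, and use $\sum_jD(t_j,7h)\le7\epsilon_T$ and the choice of $m'$:
$$E_{2T}+\nu T\epsilon_{2T}\le\beta^{m'}\big(E_T+\tfrac12\nu T\epsilon_T\big).$$
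Set $P(T)=E_T+\frac12\nu T\epsilon_T$. Since $\beta\le1+4\rho$,
$$P(2T)\le\exp\big(4m'c_8\sqrt{\epsilon_T}\big)\,P(T).\tag{S8}$$

*Step 3: Proof of part 1.* Choose $\theta$ so that $4m'c_8\sqrt\theta=1/3$. Put $T_0=m'N(8V)^J$ and $T_j=2^jT_0$. By (S7), inequality (S8) holds at every $T_j$, with a factor at most $e^{1/3}<3/2$.

By (S5), $P(T_0)\lesssim T_0$. Hence $P(T_j)\lesssim(3/2)^jT_0$, which gives $\epsilon_{T_j}\lesssim(3/4)^j$ and $\sum_j\sqrt{\epsilon_{T_j}}\lesssim1$. Substituting this sum back into (S8) shows that
$$T_j\epsilon_{T_j}\le\exp(\chi^{p})\,T_0\qquad(j\ge0)$$
for an absolute constant $p$. Since $m',V,J\lesssim1$, we also have $T_0\le\exp(\chi^p)\log M$ after enlarging $p$. Monotonicity of $\epsilon_k$ proves part 1 for $k\ge T_0$. For $k<T_0$, use $\epsilon_k\le1$.

*Step 4: Proof of part 2.* Suppose $F_k-F_{k+1}\le\tau F_k$ for some $k\ge0$. Apply (S1) to $\lambda^k$ and $\lambda^{k+1}$, and use Lemma S1(a):
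$$b_k\sum_i\lambda_i^k(e^{\delta u_i^k}-1)(e^{u_i^k}-1)=\sum_i(\lambda_i^{k+1}-\lambda_i^k)d_i^k\le(2+\chi)\tau .$$
Every summand on the left is nonnegative. Keeping the one from (S6) and using (S5) gives $\epsilon_k^2\lesssim Me^{c_5k}\tau$.

Put $\Lambda=\log(1/\tau)$. If $\log M+c_5k\le\Lambda/2$, then $\epsilon_k\lesssim e^{-\Lambda/4}\le4/\Lambda$. If $\log M>\Lambda/4$, then $\epsilon_k\le1<4(\log M)/\Lambda$. In the remaining case $k>\Lambda/(4c_5)$, and part 1 applies. Since $\epsilon_{k+1}\le\epsilon_k$, part 2 follows after enlarging $p_0$. ∎

## S2 Proofs and Derivations

We return to the original scaling.

### S2.1 Proof of Lemma 1

Put $A=K_\xi+\eta I$, $B=K_G+\eta I$, $A_*=K_{\xi^*}+\eta I$, $a=A^{-1}y$, $F=y^\top a$ and $e=e(\xi)$. The Cauchy–Schwarz inequality and the choice of $G$ give
$$F^2\le(y^\top A_*^{-1}y)(a^\top A_*a)\le(y^\top A_*^{-1}y)(a^\top Ba).$$
Thus $a^\top Ba/F\ge1+e$.

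Let $\varrho$ be the spectral measure of $A^{-1/2}BA^{-1/2}-I$ at the unit vector $A^{-1/2}y/\sqrt F$. It has mean at least $e$ and is supported on $[x_0,x_1]=[\kappa^{-1}-1,\kappa-1]$. Note that $x_0+x_1=\gamma=-x_0x_1$.

Let $\xi_\alpha$ be the mixture giving weight $\alpha$ to $G$. As in the Kantorovich inequality, bound the convex integrand below by its chord:
$$\frac{Q_\eta(\xi_\alpha)}{Q_\eta(\xi)}=\int\frac{\varrho(dx)}{1+\alpha x}\le\int\frac{1+\alpha(x_0+x_1-x)}{(1+\alpha x_0)(1+\alpha x_1)}\,\varrho(dx)\le1-\frac{\alpha e-\gamma\alpha^2}{1+\gamma\alpha(1-\alpha)} .$$
Take $\alpha=\min\{1,e/(2\gamma)\}$. This maximizes $\alpha e-\gamma\alpha^2$ on $[0,1]$, and the maximum is nonnegative. The denominator is at most $1+e$. Multiplying by $1+e$ gives
$$e(\xi_\alpha)\le e-(\alpha e-\gamma\alpha^2)=\psi(e).\qquad∎$$

### S2.2 Proof of Theorem 2

Write $e_r=e(\xi^r)$. By Lemma 1, the best design on $\mathcal S^r$ has relative error at most $\psi(e_{r-1})$. The pool has at most $r+1$ kernels, and every design has loss at most $\kappa Q_\eta(\xi^*)$. By Theorem 1, the weight step therefore adds at most $\kappa C_0\log(r+1)/k_r$ to the relative error.

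The largest weight is at least $1/(r+1)$ and survives deletion. The deleted mass $w$ is thus at most $r\,\mathtt{DEL}_r$. Let $A$ and $A'$ be the regularized kernel matrices before and after deletion. Then
$$A\preceq(1-w)A'+w\kappa A'.$$
So deletion multiplies the loss by at most $1+(\kappa-1)w$, and adds at most $\kappa^2w$ to the relative error. We have shown that
$$e_r\le(1-t)e_{r-1}+\gamma t^2+\zeta_r\qquad(0\le t\le1).\tag{S9}$$

Under the conditions of part 1, $\zeta_r\to0$. Since $e_r$ is bounded, (S9) gives $\limsup e_r\le\gamma t$ for every $t\in(0,1]$. This proves part 1.

For part 2, use the usual Frank–Wolfe induction (Jaggi, 2013). The choice $t=1$ gives the case $r=1$. For $r\ge2$, take $t=2/(r+2)$ and note that
$$\frac r{r+2}\cdot\frac{4\gamma}{r+2}+\frac{4\gamma}{(r+2)^2}\le\frac{4\gamma}{r+3},\qquad \frac r{r+2}\cdot\frac1{r(r+1)}=\frac1{(r+1)(r+2)} .\qquad∎$$

### S2.3 Proof of Corollary 1

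Put $\zeta=z-\kappa\,\mathtt{Tol}$. By the two parts of Theorem 1, every weight run ends with relative error within $\zeta$ of the best on its pool. Hence $e_r\le\psi(e_{r-1})+\zeta$.

The function $\psi$ is nondecreasing, $1$-Lipschitz and concave, and $\psi(0)=0$. In particular, it is subadditive. Put $v_0=2\sqrt{\gamma z}+z$ and $t=\min\{1,\sqrt{z/\gamma}\}$, so that $\gamma t+z/t\le v_0$. Using this $t$ in the definition of $\psi$ gives
$$v\le\psi(v)+z\ \Longrightarrow\ v\le v_0,\qquad\text{and}\qquad\psi(v_0)+z\le v_0 .$$
Consider the three stopping rules in turn.

* If no outside kernel has a negative derivative, the pool contains a minimizer of $\phi(\cdot,\xi^r)$. Lemma 1 gives $e_r\le\psi(e_r)+\zeta$, so $e_r\le v_0$.
* If the relative change is at most $\mathtt{Tol}$, then $e_{r-1}\le e_r+\kappa\,\mathtt{Tol}$. Hence $e_r\le\psi(e_r)+z$, and again $e_r\le v_0$.
* If $r=R$, start from $e_1\le\gamma+v_0$. Subadditivity and $\psi(4\gamma/(j+2))\le4\gamma/(j+3)$ give $e_j\le4\gamma/(j+3)+v_0$ by induction on $j$.

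The final deletion adds at most $\kappa^2R\,\mathtt{DEL}$, as in Section S2.2. ∎

### S2.4 Proof of Theorem 3

We specify kernels by their matrices. Any positive definite matrix on the design points extends to a strictly positive definite kernel, by assigning the value $\mathbf 1\{x=x'\}$ to all other pairs.

**Part 1.** Fix $s\in(0,1]$ and $\pi,\tau\in(0,1/2]$. Let $\eta=1$ and $y=(y_1,1,0)^\top$, where $y_1=(2+s\pi)/(2+s(1-\pi))$. The set $\mathcal G$ consists of
$$B=\operatorname{diag}(1,1+s,1),\qquad H=\operatorname{diag}(1+s,1-\tau,1),\qquad P_x=\operatorname{diag}(1+s,1,x)\quad(1\le x\le1+s).$$
The kernels $P_x$ all have the same value $d_P$ of $d(\cdot,\xi)$, and we call them copies. Let $p$, $q$ and $h$ be the total weights on the copies, on $B$ and on $H$. Put $w=1-\pi-q$. The nonzero coordinates of $a_\xi$ are
$$a_1=\frac{y_1}{2+s(1-q)},\qquad a_2=\frac1{2+sq-\tau h}.$$
Direct calculation gives
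$$d_P-d_H=\tau a_2^2>0,\qquad d_B-d_P=s(a_2^2-a_1^2)=\Gamma\{s(1+y_1)w+y_1\tau h\},\tag{S10}$$
where $\Gamma$ depends on the design and satisfies $\Gamma\ge s/27$. By the General Equivalence Theorem, the optimal totals are uniquely $(p,q,h)=(\pi,1-\pi,0)$.

*Step 1: The pool can keep growing.* Suppose $\tau$ is small in terms of $s$, $\pi$ and $\delta$. We claim that on any finite pool containing $B$ and $H$, the iterates (1) satisfy $d_P>d_B$ for infinitely many $k$.

First let the pool be $\{B,H\}$. If $d_B\ge d_P$ at an optimum on this pool, then $d_B>d_H$. This forces $q=1$ and $h=0$, contradicting (S10). So $d_P>d_B$ at every such optimum, and Theorem 1 and compactness give the claim.

Now let the pool contain a copy. Theorem 1 gives $(p_k,q_k,h_k)\to(\pi,1-\pi,0)$. Suppose that $d_B\ge d_P$ for all large $k$. Then $q_k$ is eventually increasing, so $w_k\ge0$. Let $Z_k$ be the denominator in (1). By (S10), for all large $k$,
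$$w_k-w_{k+1}=\frac{q_k(d_B^\delta-Z_k)}{Z_k}\ge\frac{q_kp_k(d_B^\delta-d_P^\delta)}{Z_k}\ge c\,(w_k+\tau h_k).$$
Here $c\in(0,1)$ depends only on $s$, $\pi$ and $\delta$. Thus $w_{k+1}\le(1-c)w_k$ and $c\tau h_k\le w_k$, so $h_k=O((1-c)^k)$. However,
$$h_{k+1}/h_k\to\{1-\tau/(2+s)\}^\delta>1-\tau .$$
This is a contradiction if $\tau\le c$, which proves the claim.

*Step 2: Construction of the run.* Start from $H$. By (S10), the first kernel added is $B$. We never discard kernels from the pool.

At an ordinary iteration, take $\mathtt{DEL}_r=0$ and choose $k_r\ge\underline k_r$ so that $d_P>d_B$ at $\xi^r$. The copies are then the minimizers of $\phi$ and have negative derivative, so the next iteration adds a new copy. We insert infinitely many exceptional iterations, spaced so widely that the pool contains at least $r/2$ copies at each of them.

Suppose first that $\underline k_r\le c_0\log r$ for infinitely many $r$, and take the exceptional iterations among these. Let $\pi=1/2$. Choose $s$, and then $\tau$, so small that
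$$c_0\log\frac{1+s}{1-\tau}\le\frac12 .$$
At an exceptional iteration, use $k_r=\underline k_r$ and $\mathtt{DEL}_r=0$. Each update multiplies a weight by at most $(1+s)/(1-\tau)$. Hence $q\le(2/r)\,r^{1/2}\to0$ along these iterations.

Suppose instead that $r\,\overline{\mathtt{DEL}}_r\ge c_0$ for infinitely many $r$, where $0<c_0\le1/2$. Take the exceptional iterations among these, and let $s=1$ and $\pi=c_0/4$. At an exceptional iteration, use $\mathtt{DEL}_r=c_0/r$, and choose $k_r\ge\underline k_r$ so large that $p<2\pi$ and $h<c_0/r$. The copies have equal weights, each below $c_0/r$. Only $B$ survives deletion, so $q=1$.

In both cases the totals stay away from their unique optimum along a subsequence. Hence $\limsup e(\xi^r)>0$.

**Part 2.** We adapt the simplex lower bound for sparse solutions (Jaggi, 2013). Let $f_0,\dots,f_N$ be an orthonormal basis of $\mathbb R^{N+1}$. Take $y=f_0$ and
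$$K_j=\ell I+\tfrac12(L-\ell)(f_0+f_j)(f_0+f_j)^\top,\qquad j=1,\dots,N .$$
Put $\beta=\kappa-1$. Taking a Schur complement gives
$$\frac{\eta}{(\ell+\eta)\,Q_\eta(\lambda)}=1+\sum_j\frac{\beta\lambda_j}{2+\beta\lambda_j}.$$
By concavity, the maximum of the right side over designs with at most $m\le N$ support kernels is $\Psi_m=1+m\beta/(2m+\beta)$. Every such design has $e(\xi)\ge\Psi_N/\Psi_m-1$. Finally,
$$\lim_{N\to\infty}\frac{\Psi_N}{\Psi_m}-1=\frac{\beta^2}{2(2m+\beta+m\beta)}\ge\frac{\beta^2}{4m\kappa}=\frac\gamma{4m}.$$
A sufficiently large finite $N$ proves the claim.

**Part 3.** Let $s=\log(M-1)/(\delta k)\le1$ and $y=(1,0)^\top$. Take $K_1=\operatorname{diag}(1+s,1)$ and $K_i=\operatorname{diag}(1,1+i/M)$ for $2\le i\le M$. Then
$$\frac{\lambda_1^k}{1-\lambda_1^k}=\frac{(1+s)^{\delta k}}{M-1}\le1 .$$
Since $Q_\eta(\lambda)=1/(2+s\lambda_1)$, the relative error is at least $(2+s)/(2+s/2)-1\ge s/5$. ∎
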